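\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Monomial quadratization of polynomial dynamical systems with differentiable inputs: worst-case bounds and Somos's constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

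\begin{document}
\maketitle

\begin{abstract}
A quadratization makes the right-hand side of a system of ordinary differential equations quadratic at the price of new variables. Consider a polynomial system with $N$ states and $r$ differentiable inputs, of degree $d_i$ in the $i$th of these $n=N+r$ variables. It is known that $\prod_i(d_i+1)$ monomial new variables are enough. We show that each factor $d+1$ can be replaced by
$\sigma(d)=\prod_{h\ge1}(hd+1)^{1/2^{h+1}}<1.29\sqrt{d+1}$,
at the cost of a factor $O(n\log^6n)$ and a factor depending only on the three largest input degrees. For multilinear systems, the base of the exponential drops from $2$ to Somos's constant $1.6616\ldots$\,.
The new bound is worst-case optimal for monomial quadratizations, up to a factor polynomial in $n$, for autonomous systems of any degrees and for systems with positive state degrees and at most $N/\log_2^2N$ inputs of bounded degree.
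For fixed $N$ and $r$, we determine the worst-case number of monomial new variables up to a constant factor, for all degrees. If all degrees equal $d$, it is $\Theta(d^{n/2})$ when $r=0$ or when $r-N$ is even and nonnegative, and $\Theta(d^{(n+1)/2})$ otherwise.
\end{abstract}

\section{Introduction}

Many methods for nonlinear ordinary differential equations (ODEs) require a right-hand side of degree at most two. Projection-based model reduction treats such systems without a further approximation of the nonlinearity~\cite{Gu,KW}, and in chemical computing they describe reactions with at most two reactants~\cite{HFS}. A model of higher degree is brought into this form by \emph{quadratization}, that is, by appending functions of the original variables to the state. Each appended function raises the dimension of the model, so their number, called the \emph{order} of the quadratization, is the main measure of its cost. The algorithms of~\cite{HFS,BP,BIPK} search for new variables among monomials, and so do we.

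How many monomials can be needed? Let a polynomial system have $N$ states and $r$ differentiable inputs, and let $d_1,\ldots,d_n$, where $n=N+r$, be its degrees in these variables. Bychkov, Issan, Pogudin, and Kramer~\cite[Theorem~3.2]{BIPK} proved that there is a monomial quadratization of order at most
\[
 M=\prod_{i=1}^n(d_i+1),
\]
extending the autonomous result of Carothers, Parker, Sochacki, and Warne~\cite{CPSW}. Later work has addressed dissipativity~\cite{CP} and partial differential equations~\cite{OPK}. The survey~\cite[Section~3.2]{KP} reports that its authors know no tighter bound, and we know of no later one. If negative exponents are allowed, an autonomous system needs at most one variable per term~\cite[Proposition~1]{BP}, which gives no saving for dense systems. In the other direction, counting pairwise products shows that dense systems need on the order of $\sqrt M$ monomials; see~\cite[Section~4]{Alauddin} and~\cite[Section~5.1]{BP} for this argument. These results leave three questions open.
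\begin{enumerate}
\item Can the factor $d_i+1$ be lowered, even in the multilinear case $d_i=1$?
\item A new variable brings its own equation, which must be quadratic too. Does this force more variables than the count $\sqrt M$ suggests?
\item The bound $M$ treats states and inputs alike. Do they have the same cost?
\end{enumerate}

We answer these questions in turn. First, we prove that every such system has a monomial quadratization of order at most
\begin{equation}\label{eq:intro}
 40\,n\log_2^6(4n)\cdot\Delta\cdot\prod_{i=1}^n\sigma(d_i),
 \qquad\text{where}\quad \sigma(d):=\prod_{h=1}^\infty(hd+1)^{1/2^{h+1}},
\end{equation}
and $\Delta$ is the product of $\sqrt{d_j+1}$ over the (at most) three inputs of largest degree (Theorem~\ref{thm:upper}). The factors $2,3,4$ for $d=1,2,3$ become approximately $1.66$, $2.11$, $2.47$, and $\sigma(d)<1.29\sqrt{d+1}$ for all $d$.
Second, we prove that $\sigma$ is the best possible function for monomial quadratizations. The bound~\eqref{eq:intro} is attained up to a factor polynomial in $n$ if $r=0$, and also if the state degrees are positive, the input degrees are bounded, and $r\le N/\log_2^2N$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}). In these cases, multilinear systems need $(1.6616\ldots)^n$ monomials in the worst case, up to a polynomial factor. The earlier bounds were about $2^{n/2}$ and $2^n$.
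Third, for fixed $N$ and $r$ and arbitrary degrees, we give a formula for the worst-case order of an optimal monomial quadratization up to a constant factor (Theorem~\ref{thm:fixed}). It shows that an input can cost more than a state by an unbounded factor.

Several ingredients come from earlier work. Monomial quadratization was related to sumset covering in~\cite[Remark~6]{BP}. Splitting the variables into two halves gives square-root bounds for pseudo-Boolean functions~\cite{ABCG}, where the new variables have no derivatives to take care of. Lemma~\ref{lem:basis} is a variant of a classical construction of additive bases~\cite{Rohrbach}; see~\cite{KKR} for rectangles. The equidistribution property of Pascal's triangle modulo two that we use is known from low-discrepancy sequences and normal numbers~\cite{Faure,BC}. The lower bound in high dimension rests on Pl\"unnecke's inequality~\cite{Plunnecke} in the form due to Petridis~\cite{Petridis}.

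Section~\ref{sec:background} fixes notation and restates the problem in terms of sumsets. Section~\ref{sec:high} proves the bounds that are uniform in the dimension, and Section~\ref{sec:fixed} treats systems of fixed dimension. Section~\ref{sec:conclusions} lists what remains open.

\section{Notation and background}\label{sec:background}

After setting up notation in Section~\ref{ss:notation}, we recall the known bound in Section~\ref{ss:known}. Section~\ref{ss:sumsets} contains two lemmas that are used throughout.

\subsection{Notation and definitions}\label{ss:notation}

The states are $\bx=[x_1,\ldots,x_N]^\top$ with $N\ge1$, and the inputs are $\bu=[u_1,\ldots,u_r]^\top$ with $r\ge0$. We put $n=N+r$ and list all the variables as $\bz=[x_1,\ldots,x_N,u_1,\ldots,u_r]^\top$. The symbol $[a,b]$ denotes an interval of integers, and $\cJ=[N+1,n]$ is the set of input indices. For $s\in\Z_{\ge0}^n$ we write $\bz^s=z_1^{s_1}\cdots z_n^{s_n}$. The first $N$ coordinates of $s$ form its \emph{state part}, and $s$ is \emph{state-free} if they all vanish. The unit vectors are $e_1,\ldots,e_n$, and $\one$ is a vector of ones.

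For sets of vectors, $A+A'=\{a+a'\mid a\in A,\ a'\in A'\}$. A \emph{box} is a set of the form $\prod_i[0,c_i]$. Given degrees $d_1,\ldots,d_n\in\Z_{\ge0}$ and a set $J\subseteq[1,n]$, we define
\[
 B=\prod_{i=1}^n[0,d_i],\qquad M_J=\prod_{i\in J}(d_i+1),\qquad M=M_{[1,n]},\qquad U=M_{\cJ},\qquad \Psi=\prod_{i=1}^n\sigma(d_i).
\]
As in~\eqref{eq:intro}, $\Delta$ is the product of the $\min(r,3)$ largest of the numbers $\sqrt{d_j+1}$, $j\in\cJ$. Empty products equal $1$.

Collecting the powers of $hd+1$ shows that
\begin{equation}\label{eq:g}
 \sigma(d)=\prod_{h=1}^\infty g_h(d)^{1/2^h},\qquad\text{where}\quad g_h(d):=\frac{hd+1}{(h-1)d+1}.
\end{equation}
Each $g_h$ is nondecreasing in $d$. Moreover, $g_1(d)=d+1$, and $1\le g_h(d)\le h/(h-1)=g_{h-1}(1)$ for $h\ge2$. Hence
\begin{equation}\label{eq:sigma}
 \sqrt{d+1}\le\sigma(d)\le\sqrt{\sigma(1)}\,\sqrt{d+1}<1.29\sqrt{d+1}.
\end{equation}
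The number $\sigma(1)=\prod_{h\ge1}h^{1/2^h}=1.6616879\ldots$ is Somos's quadratic recurrence constant. We refer to~\cite{SH}, where the function $\sigma(d)^2$ also appears.

\subsection{Monomial quadratization of polynomial ODEs with inputs}\label{ss:known}

We study systems
\begin{equation}\label{eq:sys}
 \dot\bx=\bp(\bx,\bu),\qquad p_1,\ldots,p_N\in\mathbb{C}[\bz],\qquad \deg_{z_i}\bp\le d_i\quad(1\le i\le n),
\end{equation}
in which the inputs are arbitrary differentiable functions of time.

\begin{definition}[Monomial quadratization~\cite{BIPK}]\label{def:quad}
A vector $\bw$ of $\ell$ monomials in $\bx,\bu$ is a \emph{monomial quadratization} of~\eqref{eq:sys} of \emph{order} $\ell$ if, along all solutions, each entry of $\dot\bx$ and $\dot\bw$ is given by a polynomial of total degree at most two in $\bx,\bw,\bu,\dot\bu$. It is \emph{optimal} if $\ell$ is as small as possible.
\end{definition}

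We denote by $Q=Q_{N,r}(d_1,\ldots,d_n)$ the largest order of an optimal monomial quadratization among all systems~\eqref{eq:sys}. The result that we improve reads as follows.

\begin{theorem}[{\cite[Theorem~3.2]{BIPK}}]\label{thm:old}
For all $N$, $r$ and all degrees, $Q\le M$.
\end{theorem}

Its proof takes all monomials $\bz^s$ with $s\in B$. This can be wasteful already for one equation.

\begin{example}[One state and one input]\label{ex:scalar}
Let $\dot x=p(x,u)$ with $d_1,d_2\ge1$, and consider the monomials
\[
 x^a\quad(a\le2d_1),\qquad u^b\quad(b\le2d_2),\qquad x^{d_1}u^b\quad(b\le d_2).
\]
The derivatives of the first group involve only $x^au^b$ with $a<3d_1$ and $b\le d_2$. Each of these equals $x^a\cdot u^b$ or $x^{a-d_1}\cdot x^{d_1}u^b$ with both factors in the list. The derivatives of the other groups involve only products of $\dot u$ with listed monomials, and products $x^a\cdot u^b$ with $a<2d_1$ and $b\le2d_2$. Thus $Q\le 2d_1+3d_2$, while $M>d_1d_2$.
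\end{example}

\subsection{Quadratizations as sumset coverings}\label{ss:sumsets}

\begin{definition}[Admissible set]
A finite set $S\subset\Z_{\ge0}^n$ is \emph{admissible} if $0\in S$, $B\subseteq S+S$, and every $s\in S$ satisfies
\begin{itemize}
\item[(A1)] $s-e_j\in S$ for all $j\in\cJ$ with $s_j>0$;
\item[(A2)] $s-e_i+B\subseteq S+S$ for all $i\le N$ with $s_i>0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:admissible}
Every admissible set $S$ satisfies $Q\le|S|$. Conversely, there is an admissible set $S$ with $e_1\in S$ and $|S|\le Q+n+1$.
\end{lemma}

\begin{proof}
By the chain rule,
\begin{equation}\label{eq:chain}
 \frac{d}{dt}\bz^s=\sum_{i=1}^Ns_i\,\bz^{s-e_i}p_i(\bz)+\sum_{j\in\cJ}s_j\,\bz^{s-e_j}\dot z_j.
\end{equation}
Let $S$ be admissible. Each $p_i$ is quadratic in the monomials $\bz^s$, $s\in S$, because $B\subseteq S+S$. For $s\in S$, the first sum in~\eqref{eq:chain} is quadratic in them by (A2), and the second is quadratic in them and $\dot\bu$ by (A1). Hence $Q\le|S|$.

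For the converse, take $p_1=\cdots=p_N=\sum_{b\in B}\bz^b$ and an optimal monomial quadratization $\bw$. Let $S$ consist of $0,e_1,\ldots,e_n$ and the exponents of the entries of $\bw$. At a given time, $\bx,\bu,\dot\bu$ can take arbitrary real values, so the relations in Definition~\ref{def:quad} are identities in $\mathbb{C}[\bz,\dot\bu]$. A quadratic polynomial in $\bx,\bw,\bu,\dot\bu$ involves only monomials $\bz^{s'+s''}$, $\bz^{s'}\dot z_j$, and $\dot z_j\dot z_{j'}$ with $s',s''\in S$ and $j,j'\in\cJ$. All coefficients in~\eqref{eq:chain} are nonnegative, so nothing cancels there. This gives (A1) and (A2) for the exponents of $\bx$ and $\bw$. Both conditions are trivial for $0$ and for $e_j$ with $j\in\cJ$. Finally, $B\subseteq S+S$ is (A2) for $s=e_1$.
\end{proof}

\begin{remark}[A sufficient condition]\label{rem:criterion}
Suppose that $S$ is finite, contains $0$, and satisfies (A1). Suppose also that there is a nonempty family of boxes $R$ with $R+B\subseteq S+S$, and that every element of $S$ is state-free or lies in one of these boxes. Then $S$ is admissible. Indeed, a box contains $0$, and together with $s$ it contains $s-e_i$ whenever $s_i>0$.
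\end{remark}

The next lemma writes a doubled box as a sum of two sets whose sizes can be traded against each other. These sets have gaps, so in view of (A1) we can use them only for the states.

\begin{lemma}\label{lem:basis}
Let $C\subset\Z^m$ be a box, and let $\lambda',\lambda''\ge1$ be real numbers with $\lambda'\lambda''\ge|C|$. Then there are sets $F',F''\subseteq C$, both containing $0$, such that
\[
 F'+F''=C+C,\qquad |F'|\le4^m\lambda',\qquad |F''|\le3^m\lambda''.
\]
\end{lemma}

\begin{proof}
Choose a real number $0\le\theta\le1$ with $|C|^\theta\le\lambda'$ and $|C|^{1-\theta}\le\lambda''$. For a side $[0,c]$ of $C$, let $q=\lceil(c+1)^\theta\rceil\le c+1$ and consider the sets
\[
 [0,q-1]\cup[c-q+1,c]\qquad\text{and}\qquad\{c\}\cup(q\Z\cap[0,c]).
\]
Consecutive elements of the second set differ by at most $q$, so the sum of the two sets is $[0,c+q-1]\cup[c-q+1,2c]=[0,2c]$. Their sizes are at most $2q\le4(c+1)^\theta$ and $\lceil c/q\rceil+1\le3(c+1)^{1-\theta}$. Take the Cartesian products over all sides.
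\end{proof}

\section{Quadratization of systems of arbitrary dimension}\label{sec:high}

This section shows that $\Psi$ takes over the role of $M$. Section~\ref{ss:upper} constructs the quadratization, Section~\ref{ss:lower} proves lower bounds, and Section~\ref{ss:sharp} compares the two.

\subsection{The upper bound}\label{ss:upper}

\begin{theorem}\label{thm:upper}
Every system~\eqref{eq:sys} with differentiable inputs has a monomial quadratization of order at most $40\,n\log_2^6(4n)\,\Delta\,\Psi$. The new variables can be chosen to depend only on $N$, $r$, and the degrees.
\end{theorem}

We first describe the idea informally. Differentiation enlarges the range of the $i$th exponent by $d_i$. To factor the resulting monomials, we hand half of the variables to one factor and the other half to the other. Both factors must then be differentiated and factored again. Along a chain of such steps, a variable either survives, and its range grows, or is reset to exponent zero. If a fraction $2^{-h-1}$ of the variables has survived exactly the last $h$ steps, then the current box has about $\Psi$ points. We need a rule that keeps these proportions along every chain, prevents unbounded growth, and produces few distinct boxes. Lemma~\ref{lem:schedule} provides one.

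Fix an integer $L\ge1$ and let $I=[0,2^L-1]$. For $1\le h\le L$, the \emph{$h$-blocks} are the intervals $[m2^h,(m+1)2^h-1]$, $m\in\Z$, that are contained in $I$.

\begin{definition}[Balanced vector]
A vector $k\in[0,L+1]^I$ is \emph{balanced} if at most one of its entries equals $L+1$ and, for each $1\le h\le L$, one can delete at most one element from $\{i\mid k_i\ge h\}$ so that the rest has at most one element in every $h$-block.
\end{definition}

\begin{lemma}\label{lem:schedule}
There is a nonempty set $\cK$ of at most $2L(L+1)2^L$ balanced vectors with the following property. For every $k\in\cK$ there are $k',k''\in\cK$, a partition $I=I'\sqcup I''$ separating the two elements of every $1$-block, and an index $j\in I'$ such that
\begin{equation}\label{eq:split}
 k'_i\ge k_i+1\ \ (i\in I'\setminus\{j\}),\qquad k''_i\ge k_i+1\ \ (i\in I''),\qquad k'_j=k_j\ge1,\qquad k''_j=1.
\end{equation}
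In particular, $k'+k''\ge k+\one$ entrywise.
\end{lemma}

\begin{example}
For $L=1$ one can take $\cK=\{(2,0),(2,1),(0,2),(1,2)\}$. For $k=(2,0)$ or $k=(2,1)$, we use $j=0$, $I'=\{0\}$, $k'=(2,0)$, and $k''=(1,2)$. The other two cases are symmetric. The entry $k_j+1=3$ is shared between $k'$ and $k''$, which stops its growth.
\end{example}

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
\emph{Step 1: binary sequences.} Write $i\in I$ in binary as $i=\sum_{a<L}i_a2^a$ and define
\[
 c_i(t)=\sum_{a=0}^{L-1}i_a\binom ta\bmod2,\qquad t\in\Z.
\]
Let $P<2L$ be the least power of two with $P\ge L$. Since $(1+y)^{t+P}\equiv(1+y)^t(1+y^P)\pmod 2$ as power series in $y$, every $c_i$ has period $P$. We claim that, for every $t$ and every $h$-block,
\begin{equation}\label{eq:bijection}
 i\mapsto\bigl(c_i(t-h+1),\ldots,c_i(t)\bigr)\ \text{ is a bijection from the block onto }\{0,1\}^h.
\end{equation}
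Indeed, let $i\ne i'$ lie in the block, and let $a<h$ be the highest position in which their digits differ. The $a$th finite difference of $c_i-c_{i'}$ is identically $1$ modulo two. So $c_i$ and $c_{i'}$ cannot agree at $a+1\le h$ consecutive integers. The map is therefore injective, and both sets have $2^h$ elements.

\emph{Step 2: the set $\cK$.} A \emph{history} is a pair $H=(t,\omega)$, where $t\in\Z$ and $\omega$ assigns a bit to every integer $t'\le t$. For $t'\le t$, the \emph{leader at $t'$} is the index $i\in I$ for which $c_i$ agrees with $\omega$ on $[t'-L+1,t']$. It exists and is unique by~\eqref{eq:bijection} with $h=L$. The \emph{age} $a_i$ of $i$ is the largest $a\in[0,L]$ such that $c_i$ agrees with $\omega$ on $[t-a+1,t]$. Only the leader at $t$ has age $L$. An index $i$ with $a_i<L$ is \emph{marked} if it is the leader at $t-a_i-1$. We set
\[
 k_i(H)=\begin{cases}a_i+1&\text{if $a_i=L$ or $i$ is marked},\\ a_i&\text{otherwise},\end{cases}
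\]
and let $\cK$ be the set of the vectors $k(H)$ for all histories $H$.

These vectors are balanced. Only the leader at $t$ has entry $L+1$. If $1\le h\le L$ and $k_i(H)\ge h$, then either $a_i\ge h$, or $i$ is the leader at $t-h$. By~\eqref{eq:bijection}, the first alternative holds for exactly one index in each $h$-block.

\emph{Step 3: splitting.} Let $k=k(H)$, and let $j$ be the leader at $t$. Put $I'=\{i\mid c_i(t+1)=c_j(t+1)\}$ and $I''=I\setminus I'$. This partition separates every $1$-block by~\eqref{eq:bijection}. Extend $H$ to $t+1$ by the bit $c_j(t+1)$ to get $H'$, and by the opposite bit to get $H''$. Let $k'=k(H')$ and $k''=k(H'')$.

An index $i\ne j$ has age $a_i+1$ in the extension whose new bit is $c_i(t+1)$. If $a_i+1<L$, then it is marked there exactly when it is marked in $H$, so its entry grows by one. If $a_i+1=L$, then its new entry is $L+1\ge k_i+1$. The index $j$ has age $L$ in $H'$, so $k_j'=k_j=L+1$. In $H''$ it has age $0$ and is marked, so $k_j''=1$. This proves~\eqref{eq:split}.

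\emph{Step 4: counting.} If no index is marked, then $k(H)$ is determined by $t\bmod P$ and the last $L$ bits of $\omega$. This gives at most $P2^L$ vectors. Otherwise, let $i$ be a marked index of the largest age $a<L$. On $[t-a-L,t]$, the sequence $\omega$ differs from $c_i$ exactly at $t-a$. Together with $t\bmod P$, these bits determine all ages and the leaders at $t-a-1,\ldots,t$. Hence they determine which indices of age at most $a$ are marked, and no older index is marked. So $k(H)$ is determined by $(t\bmod P,i,a)$, which gives at most $PL2^L$ further vectors.
\end{proof}

We next estimate the size of the box described by a balanced vector.

\begin{lemma}\label{lem:size}
Let $\delta_0\ge\delta_1\ge\cdots$ be nonnegative integers with $\delta_i=0$ for $i\notin I$, and let $k$ be balanced. Then, for every $I_0\subseteq I$,
\begin{equation}\label{eq:size1}
 \prod_{i\in I_0}(k_i\delta_i+1)\le(L+1)^2\prod_{i\in I_0}(\delta_i+1)\prod_{i\in I}\frac{\sigma(\delta_i)}{\sqrt{\delta_i+1}}.
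\end{equation}
Moreover,
\begin{equation}\label{eq:size2}
 \prod_{i\in I}(k_i\delta_i+1)\le(L+1)^2\sqrt{(\delta_0+1)(\delta_1+1)(\delta_2+1)}\,\prod_{i\in I}\sigma(\delta_i).
\end{equation}
\end{lemma}

\begin{proof}
We have $k_i\delta_i+1=\prod_{h=1}^{k_i}g_h(\delta_i)$. Let $2\le h\le L$. The numbers $g_h(\delta_i)$ lie between $1$ and $h/(h-1)$ and do not increase with $i$. If $i$ is not in the first $h$-block, then $g_h(\delta_i)$ is at most the geometric mean of these numbers over the preceding block. We bound the factor from the first block and the factor of the deleted element by $h/(h-1)$, and obtain
\[
 \prod_{i:\,k_i\ge h}g_h(\delta_i)\le\Bigl(\frac h{h-1}\Bigr)^2\prod_{i\in I}g_h(\delta_i)^{1/2^h}.
\]
This also holds for $h=L+1$, where the left-hand side has at most one factor. Multiplying over $2\le h\le L+1$ and using~\eqref{eq:g}, we get~\eqref{eq:size1}, since the factors with $h=1$ contribute at most $\prod_{i\in I_0}(\delta_i+1)$.

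Now take $I_0=\{i\mid k_i\ge1\}$. The interval $[0,2m-1]$ contains at most $m+1$ elements of $I_0$, so the $(m+2)$th smallest element of $I_0$, if there is one, is at least $2m$. Using $\delta_{2m}\le\delta_{2m-1}$ for $m\ge2$, we find
\[
 \prod_{i\in I_0}(\delta_i+1)\le(\delta_0+1)(\delta_1+1)\prod_{m\ge1}(\delta_{2m}+1)
 \le(\delta_0+1)(\delta_1+1)(\delta_2+1)\prod_{i\ge3}\sqrt{\delta_i+1}.
\]
Substituting this into~\eqref{eq:size1} gives~\eqref{eq:size2}.
\end{proof}

We apply~\eqref{eq:size2} to the inputs. For the states we avoid its extra square root by using one state of largest degree to equalize the two factors.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $L=\max(1,\lceil\log_2n\rceil)$, so that $n\le2^L\le2n$ and $L+1\le\log_2(4n)$. We may assume that $d_1$ is the largest state degree. Let $\delta_0\ge\delta_1\ge\cdots$ be the other state degrees, and let $\varepsilon_0\ge\varepsilon_1\ge\cdots$ be the input degrees. We pad both lists with zeros and label the coordinates accordingly. The padded coordinates vanish on all the sets below and can be ignored. For $k\in\Z_{\ge0}^I$, define
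\[
 X(k)=\prod_{i\in I}[0,k_i\delta_i],\qquad Y(k)=\prod_{i\in I}[0,k_i\varepsilon_i],\qquad R(k)=[0,d_1]\times X(k)\times Y(k).
\]
Then $R(k)+B=[0,2d_1]\times X(k+\one)\times Y(k+\one)$.

Fix $k\in\cK$ and take $k',k'',I',I'',j$ from Lemma~\ref{lem:schedule}. Let $G'$ be the set of points of $X(k')$ that vanish on $I''$. Let $G''$ be the set of points of $X(k'')$ that vanish on $I'\setminus\{j\}$ and have $j$th coordinate $0$ or $\delta_j$. By~\eqref{eq:split},
\begin{equation}\label{eq:cover}
 X(k+\one)\subseteq G'+G'',\qquad Y(k+\one)\subseteq Y(k')+Y(k'').
\end{equation}
In the coordinate $j$ we used $[0,k_j\delta_j]+\{0,\delta_j\}=[0,(k_j+1)\delta_j]$, which holds because $k_j\ge1$.

Put $m'=\prod_{i\in I'}(\delta_i+1)$ and $m''=\prod_{i\in I''}(\delta_i+1)$. Since the partition separates every $1$-block,
\[
 \max\Bigl(\frac{m'}{m''},\frac{m''}{m'}\Bigr)\le\prod_{a\ge0}\frac{\delta_{2a}+1}{\delta_{2a+1}+1}\le\delta_0+1\le d_1+1.
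\]
Hence Lemma~\ref{lem:basis} applies to $C=[0,d_1]$ with $\lambda'=\sqrt{(d_1+1)m''/m'}$ and $\lambda''=\sqrt{(d_1+1)m'/m''}$. With the resulting sets $F',F''$, define
\[
 S_k'=F'\times G'\times Y(k')\subseteq R(k'),\qquad S_k''=F''\times G''\times Y(k'')\subseteq R(k'').
\]
Both sets contain $0$ and satisfy (A1), and $R(k)+B\subseteq S_k'+S_k''$ by~\eqref{eq:cover}. Remark~\ref{rem:criterion} shows that $S=\bigcup_{k\in\cK}(S_k'\cup S_k'')$ is admissible.

It remains to count. By~\eqref{eq:size1} for $(k',I')$ and $(k'',I'')$,
\[
 |G'|\le(L+1)^2\sqrt{m'/m''}\prod_{i\in I}\sigma(\delta_i),\qquad
 |G''|\le2(L+1)^2\sqrt{m''/m'}\prod_{i\in I}\sigma(\delta_i).
\]
Since $|F'|\le4\lambda'$, $|F''|\le3\lambda''$, and $\sqrt{d_1+1}\le\sigma(d_1)$, this gives
\[
 |F'||G'|+|F''||G''|\le10(L+1)^2\prod_{i=1}^N\sigma(d_i).
\]
By~\eqref{eq:size2}, each of $Y(k')$ and $Y(k'')$ has at most $(L+1)^2\Delta\prod_{i\in\cJ}\sigma(d_i)$ points. Therefore
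\[
 |S|\le2L(L+1)2^L\cdot10(L+1)^4\Delta\Psi\le40\,n\log_2^6(4n)\,\Delta\Psi,
\]
and the proof of Lemma~\ref{lem:admissible} turns $S$ into the required quadratization.
\end{proof}

\subsection{Lower bounds}\label{ss:lower}

The next theorem applies to arbitrary monomial quadratizations, with no restriction on the degrees of the new variables.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{itemize}
\item[(a)] For all $N$, $r$ and all degrees,
\[
 Q+n+1\ge\frac1{N+1}\prod_{i=1}^N\sigma(d_i)\prod_{j\in\cJ}\sqrt{d_j+1}\ge\frac{\Psi}{1.29^{r}(N+1)}.
\]
\item[(b)] Let $K=\lceil\log_2(r+2)\rceil$. If $d_1,\ldots,d_N\ge1$ and
\begin{equation}\label{eq:few}
 4(N+1)K^rU\le2^{N/(K+1)},
\end{equation}
then $Q+n+1\ge\Psi/(4(N+1))$.
\end{itemize}
\end{theorem}

The proof uses two facts about sumsets. The first is the commutative case of~\cite[Proposition~2.1]{Petridis}.

\begin{lemma}[Petridis]\label{lem:petridis}
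Let $Y,A\subset\Z^n$ be finite and nonempty, and let $\mu=|Y+A|/|Y|$. If $|Y'+A|\ge\mu|Y'|$ for all $Y'\subseteq Y$, then $|Y+A+T|\le\mu|Y+T|$ for every finite $T\subset\Z^n$. In particular, $|Y+A+A|\le\mu^2|Y|$.
\end{lemma}

\begin{lemma}\label{lem:expand}
If $C,C'\subset\Z^n$ are boxes and $Y\subseteq C$, then $|Y+C'|\ge|Y|\cdot|C+C'|/|C|$.
\end{lemma}

\begin{proof}
We can add the sides of $C'$ one at a time, so let $C'=\{0,e_i,\ldots,c'e_i\}$. Let $[0,c]$ be the $i$th side of $C$. If a line in direction $e_i$ contains $y\ge1$ points of $Y$, then $y\le c+1$. This line contains at least $y+c'\ge y(c+c'+1)/(c+1)$ points of $Y+C'$. Summing over all such lines proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:admissible}, it suffices to bound the size of an admissible set $S$. We take $K=1$ in part (a), and $K$ as stated in part (b).

\emph{Step 1: truncation.} Condition (A2) says nothing about state-free elements, so we first limit their number. For $k\ge0$, let
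\[
 S_k=\{s\in S\mid s_j\le\max(K-k,0)\,d_j\ \text{ for all }j\in\cJ\}.
\]
Let $A_k$ be obtained from $S_k$ by deleting its nonzero state-free elements, and let $W_k$ be the number of deleted elements. Then $0\in A_k$ and $W_k\le K^rU$ for all $k$, and $W_k=0$ for $k\ge K$. Put $B_k=B$ for $1\le k\le K$. For $k>K$, let $B_k$ consist of the points of $B$ whose input coordinates vanish. With $E=\{0,e_1,\ldots,e_N\}$, we claim that
\begin{equation}\label{eq:inclusion}
 A_{k+1}+B_{k+1}\subseteq S_k+S_k+E\qquad(k\ge0).
\end{equation}
Let $s\in A_{k+1}$ and $b\in B_{k+1}$. Either $s=0$ or $s_i>0$ for some $i\le N$, so admissibility gives $s+b=s'+s''+e$ with $s',s''\in S$ and $e\in E$. For $j\in\cJ$ we have $s_j+b_j\le\max(K-k,0)d_j$. All the vectors are nonnegative, so $s',s''\in S_k$.

\emph{Step 2: a recurrence.} Consider the boxes $C_0=\{0\}$ and $C_k=B_1+\cdots+B_k$. For $k\ge1$, let $\rho_k=|C_k|/|C_{k-1}|$. Thus
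\[
 \rho_k=\prod_{i=1}^ng_k(d_i)\quad(k\le K),\qquad\rho_k=\prod_{i=1}^Ng_k(d_i)\quad(k>K).
\]
For $k\ge0$, define
\[
 \mu_k=\min_{\varnothing\ne Y\subseteq C_k}\frac{|Y+A_k|}{|Y|}\ge1,\qquad \tau_k=\prod_{h>k}\rho_h^{2^{k-h}}.
\]
Note that $\tau_k^2=\rho_{k+1}\tau_{k+1}$ and $\mu_0+W_0=|S_0|\le|S|$.

Let $Y$ attain the minimum $\mu_k$. By Lemma~\ref{lem:petridis},
\[
 |Y+S_k+S_k|\le|Y+A_k+A_k|+W_k|Y+A_k|+W_k^2|Y|\le(\mu_k+W_k)^2|Y|.
\]
On the other hand, $Y+B_{k+1}\subseteq C_{k+1}$, so the definition of $\mu_{k+1}$ and Lemma~\ref{lem:expand} give
\[
 |Y+B_{k+1}+A_{k+1}|\ge\mu_{k+1}|Y+B_{k+1}|\ge\mu_{k+1}\rho_{k+1}|Y|.
\]
Combining these estimates with~\eqref{eq:inclusion}, we obtain
\begin{equation}\label{eq:rec}
 (N+1)(\mu_k+W_k)^2\ge\rho_{k+1}\mu_{k+1}\qquad(k\ge0).
\end{equation}
For $k\ge K$ we have $W_k=0$, so the numbers $\nu_k=(N+1)\mu_k\ge1$ satisfy $\nu_k\ge\sqrt{\rho_{k+1}\nu_{k+1}}$. Iterating and passing to the limit yields
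\begin{equation}\label{eq:tail}
 \mu_K\ge\tau_K/(N+1).
\end{equation}

\emph{Step 3: part (a).} For $K=1$, inequality~\eqref{eq:rec} with $k=0$ and~\eqref{eq:tail} give $(N+1)^2|S|^2\ge\rho_1\tau_1=\tau_0^2$. By~\eqref{eq:g}, $\tau_0=\sqrt U\prod_{i\le N}\sigma(d_i)$. This proves the first inequality, and the second follows from~\eqref{eq:sigma}.

\emph{Step 4: part (b).} The state degrees are positive, so $\rho_h\ge(1+1/h)^N\ge2^{N/h}$. The weights $2^{k-h}$, $h>k$, form a probability distribution with mean $k+2$. For $k<K$, Jensen's inequality therefore gives
\[
 \log_2\tau_k\ge N\sum_{h>k}\frac{2^{k-h}}h\ge\frac N{k+2}\ge\frac N{K+1}.
\]
By~\eqref{eq:few}, it follows that $W_k\le\tau_k/(4(N+1))$ for $k<K$.

Suppose that $0\le k<K$ and $\mu_{k+1}\ge\tau_{k+1}/(4(N+1))$. By~\eqref{eq:tail}, this is true for $k=K-1$. Then~\eqref{eq:rec} gives
\[
 \mu_k+W_k\ge\frac{\tau_k}{2(N+1)},\qquad\text{and hence}\qquad\mu_k\ge\frac{\tau_k}{4(N+1)}.
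\]
Downward induction leads to $|S|\ge\mu_0+W_0\ge\tau_0/(2(N+1))$. Finally, since $g_h\le2$ for $h\ge2$,
\[
 \frac\Psi{\tau_0}=\prod_{j\in\cJ}\prod_{h>K}g_h(d_j)^{1/2^h}\le2^{r/2^K}\le2.\qedhere
\]
\end{proof}

\subsection{On the sharpness of the bounds}\label{ss:sharp}

\begin{corollary}\label{cor:sharp}
\leavevmode
\begin{itemize}
\item[(a)] Fix $D\ge0$. Assume either that $r=0$, or that $N\ge2$, $r\le N/\log_2^2N$, the state degrees are positive, and the input degrees are at most $D$. Then
\[
 c\,n^{-1}\Psi\le Q+n+1\le C\,n\log_2^6(4n)\,\Psi,
\]
where $c,C>0$ depend only on $D$.
\item[(b)] If all degrees equal a fixed $d\ge1$, $N\to\infty$, and $r=o(N)$, then $Q^{1/n}\to\sigma(d)$.
\end{itemize}
\end{corollary}

\begin{proof}
In both parts $\Delta$ is bounded, so the upper bounds follow from Theorem~\ref{thm:upper}. Theorem~\ref{thm:lower}(a) gives the lower bound in (b). It also gives the lower bound in (a) when $r=0$, or when $N$, and hence $r$, is bounded. In the remaining case of (a), $K=O(\log N)$, and the logarithm of the left-hand side of~\eqref{eq:few} is $O(N\log\log N/\log^2N)=o(N/(K+1))$. So~\eqref{eq:few} holds once $N$ is large in terms of $D$, and Theorem~\ref{thm:lower}(b) applies.
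\end{proof}

The state degrees in Corollary~\ref{cor:sharp}(a) may be unequal and arbitrarily large. Theorem~\ref{thm:lower}(b) shows that, under its assumptions, an input also costs the full factor $\sigma(d_j)$. This conclusion fails without any assumption.

\begin{example}[Inputs only]
Let $N=1$ and $d_1=0$, and let there be an even number $r$ of inputs of degree $d$. The points of $B$ supported on the first half of the inputs, together with those supported on the second half, form an admissible set. Hence $Q\le2(d+1)^{r/2}$, and the factor $\sqrt{d_j+1}$ in Theorem~\ref{thm:lower}(a) cannot be increased in general.
\end{example}

\section{Quadratization of systems of fixed dimension}\label{sec:fixed}

We now fix $N$ and $r$ and let the degrees vary. Then $\Psi$ and $\sqrt M$ have the same order of magnitude, and the bounds of Section~\ref{sec:high} differ by a factor of order $\Delta$. This section closes that gap.

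The difficulty lies in the highest power of an input that occurs in a derivative. It must either be shared between two factors or go to a state-free factor, as in Example~\ref{ex:scalar}. The following quantities are the costs of these two options.

\begin{definition}\label{def:phi}
For $j\in\cJ$, let
\[
 \alpha_j=\min_{\substack{J'\cup J''=\cJ\\ J'\cap J''=\{j\}}}\max\Bigl\{M_{J'},\,M_{J''},\,\sqrt{(d_j+1)M}\Bigr\},\qquad
 \beta_j=\min_{j\in J\subseteq\cJ}\max\Bigl\{M_J,\,\frac M{M_J}\Bigr\}.
\]
We set $\Phi=\max_{j\in\cJ}\min(\alpha_j,\beta_j)$ if $r\ge1$, and $\Phi=\sqrt M$ if $r=0$.
\end{definition}

\begin{theorem}\label{thm:fixed}
For all $N$, $r$ and all degrees,
\[
 8^{-r}\Phi-n-1\le Q\le C_{N,r}\,\Phi,\qquad\text{where}\quad C_{N,r}=2\cdot4^N\bigl(2(r+1)^2+1\bigr)^{n+r}.
\]
\end{theorem}

\begin{example}[Example~\ref{ex:scalar} revisited]
For $N=r=1$ we have
\[
 \Phi=\min\bigl\{(d_2+1)\sqrt{d_1+1},\ \max(d_1,d_2)+1\bigr\}.
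\]
The quadratization in Example~\ref{ex:scalar} thus has the right order of magnitude when $d_2\ge\sqrt{d_1}$. For $1\le d_2\le\sqrt{d_1}$, the worst case is of order $d_2\sqrt{d_1}$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
\emph{Lower bound.} By Lemma~\ref{lem:admissible}, it suffices to prove $|S|\ge8^{-r}\Phi$ for an admissible set $S$ containing $e_1$. For $r=0$ this follows from $B\subseteq S+S$, so let $r\ge1$. Condition (A1) has the following consequence.
\begin{itemize}
\item[$(*)$] If $J\subseteq\cJ$, $y\in S$, and $y_l\ge d_l/4$ for all $l\in J$, then $S$ has at least $4^{-r}M_J$ points with the same state part as $y$.
\end{itemize}
Fix $j\in\cJ$. Among the elements of $S$ that are not state-free, choose $s$ with the largest $s_j$, and pick $i\le N$ with $s_i>0$. By (A2), the set
\[
 V=\{s-e_i+b\mid b\in B,\ b_j=d_j,\ b_l\ge d_l/2\text{ for all }l\in\cJ\}
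\]
lies in $S+S$. It has $M/U$ distinct state parts, each occurring equally often, and $|V|\ge2^{1-r}M/(d_j+1)$. For each $v\in V$, fix a representation $v=v'+v''$ with $v',v''\in S$. There are two cases.

\begin{enumerate}
\item \emph{For at least half of the points $v$, neither summand is state-free.} For these points, $v_j',v_j''\le s_j$ and $v_j'+v_j''=s_j+d_j$, so $v_j',v_j''\ge d_j$. Let $T$ be the image of $\{y\in S\mid y_j\ge d_j\}$ under deletion of the $j$th coordinate. This deletion is injective on $V$, so $|T|^2\ge|V|/2$. By (A1),
\[
 |S|\ge(d_j+1)|T|\ge2^{-r/2}\sqrt{(d_j+1)M}.
\]
Now take one such point $v$, and put $J'=\{l\in\cJ\mid v_l'\ge d_l/4\}$ and $J''=\{j\}\cup(\cJ\setminus J')$. Then $J'\cap J''=\{j\}$, and $v_l''\ge d_l/4$ for all $l\in J''$. By $(*)$, $|S|\ge4^{-r}\max(M_{J'},M_{J''})$. Altogether, $|S|\ge4^{-r}\alpha_j$.

\item \emph{For more than half of the points $v$, some summand is state-free.} For these points we can name the summands so that $v'$ is state-free and $v_j'\ge d_j/2$. Indeed, if only one summand is state-free, then the other has $j$th coordinate at most $s_j$. If both are, we take the one with the larger $j$th coordinate. The set $\{l\in\cJ\mid v_l'\ge d_l/4\}$ then contains $j$, so it takes at most $2^{r-1}$ values. Some value $J$ occurs for at least $2^{-r}|V|$ points $v$, and these points have at least $2^{-r}M/U$ distinct state parts. For each of them, $v''$ has the state part of $v$, and $v_l''\ge d_l/4$ for all $l\in\cJ\setminus J$. Applying $(*)$ to these $v''$ gives
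\[
 |S|\ge2^{-r}\frac MU\cdot4^{-r}\frac U{M_J}=8^{-r}\frac M{M_J}.
\]
Applying it to one of the $v'$ gives $|S|\ge4^{-r}M_J$. Hence $|S|\ge8^{-r}\beta_j$.
\end{enumerate}
In both cases $|S|\ge8^{-r}\min(\alpha_j,\beta_j)$, and $j$ was arbitrary.

\emph{Upper bound.} Let $m=2(r+1)^2$. Let $\mathcal{L}$ be the set of nonnegative integer vectors $k$, indexed by $\{0\}\cup\cJ$, whose entries sum to $m$. Then $|\mathcal{L}|\le(m+1)^r$. For a nonnegative integer vector $k$ with this index set, put
\[
 R(k)=\prod_{i=1}^N[0,k_0d_i]\times\prod_{l\in\cJ}[0,k_ld_l],
\]
so that $R(k)+B=R(k+\one)$.

Fix $k\in\mathcal{L}$, and let $j\in\{0\}\cup\cJ$ be the position of a largest entry. Then $k_j\ge2(r+1)$. Subtract $r+1$ from the $j$th entry of $k+\one$ and call the result $k^*$. We have $k^*\in\mathcal{L}$ and $k+\one\le2k^*$. We will construct sets $S_k',S_k''$ such that
\begin{equation}\label{eq:goal}
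 R(k+\one)\subseteq S_k'+S_k'',\qquad |S_k'|,|S_k''|\le4^N(m+1)^n\Phi.
\end{equation}
Each of them will contain $0$, satisfy (A1), and either consist of state-free vectors or lie in $R(k^*)$. By Remark~\ref{rem:criterion}, their union over $k\in\mathcal{L}$ is then admissible. It has at most $C_{N,r}\Phi$ elements, so Lemma~\ref{lem:admissible} finishes the proof.

Suppose first that $j\in\cJ$ and $\beta_j\le\Phi$, and let $J$ attain $\beta_j$. Let $S_k'$ consist of the points of $R(k+\one)$ supported on $J$, and let $S_k''$ consist of those vanishing on $J$. The points of $S_k'$ are state-free, and $S_k''\subseteq R(k^*)$ because $j\in J$. The sizes are at most $(m+1)^nM_J$ and $(m+1)^nM/M_J$, so~\eqref{eq:goal} holds.

In all other cases there are sets $J',J''$ with union $\cJ$, both containing $j$ if $j\ne0$, such that
\begin{equation}\label{eq:JJ}
 M_{J'}\le\Phi,\qquad M_{J''}\le\Phi,\qquad (M/U)\,M_{J'}M_{J''}\le\Phi^2.
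\end{equation}
If $j\in\cJ$, then $\alpha_j\le\Phi$, and we take the sets attaining $\alpha_j$, for which $M_{J'}M_{J''}=(d_j+1)U$. If $j=0$ and $r=0$, we take empty sets. If $j=0$ and $r\ge1$, we pick any $l\in\cJ$. When $\alpha_l\le\Phi$ we take the sets attaining $\alpha_l$. Otherwise $\beta_l\le\Phi$, and we take the set attaining $\beta_l$ and its complement in $\cJ$.

The box $C=\prod_{i\le N}[0,k_0^*d_i]$ has at most $(m+1)^NM/U$ points. By~\eqref{eq:JJ}, Lemma~\ref{lem:basis} applies to it with $\lambda'=(m+1)^N\Phi/M_{J'}$ and $\lambda''=\Phi/M_{J''}$. Let $S_k'$ be the set of points of $R(k^*)$ whose state part lies in $F'$ and which vanish on $\cJ\setminus J'$. Define $S_k''$ in the same way from $F''$ and $J''$. The size bounds in~\eqref{eq:goal} follow from those for $F'$ and $F''$. The inclusion holds in the state coordinates because $k_0+1\le2k_0^*$. If $j\ne0$, it holds in the coordinate $j$ because $k_j+1\le2k_j^*$ and $j\in J'\cap J''$. It holds in every other input coordinate $l$ because $k_l^*=k_l+1$ and $l\in J'\cup J''$.
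\end{proof}

We record two consequences that avoid the optimization in Definition~\ref{def:phi}.

\begin{corollary}\label{cor:fixed}
Fix $N$ and $r$.
\begin{itemize}
\item[(a)] If $D$ is the largest input degree ($D=0$ for $r=0$), then $Q\le C_{N,r}\sqrt{(D+1)M}$.
\item[(b)] If all degrees equal $d$, then, as $d\to\infty$,
\[
 Q=\begin{cases}\Theta(d^{n/2})&\text{if $r=0$ or $r-N\in\{0,2,4,\ldots\}$},\\ \Theta(d^{(n+1)/2})&\text{otherwise}.\end{cases}
\]
\end{itemize}
\end{corollary}

\begin{proof}
For $r=0$, both parts are immediate from Theorem~\ref{thm:fixed}. Let $r\ge1$ and $j\in\cJ$.

(a) Put $\Gamma=\sqrt{(D+1)M}$. If $U\le\Gamma$, then $\alpha_j\le\Gamma$. Otherwise, choose an inclusion-maximal set $J\subseteq\cJ$ with $j\in J$ and $M_J\le\Gamma$; such a set exists since $d_j+1\le\Gamma$. Then $J\ne\cJ$, so $M_J>\Gamma/(D+1)$ and $M/M_J<\Gamma$. Thus $\beta_j\le\Gamma$. In either case, $\Phi\le\Gamma$.

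(b) We can choose $J'$ and $J''$ with at most $(r+2)/2\le(n+1)/2$ elements each, so $\alpha_j=(d+1)^{(n+1)/2}$. Also $\beta_j=(d+1)^\gamma$ with $\gamma=\min_{1\le a\le r}\max(a,n-a)$, where $a$ is an integer. If $n$ is even and $r\ge n/2$, then $\gamma=n/2$. Otherwise $\gamma\ge(n+1)/2$.
\end{proof}

\begin{example}[An input can cost more than a state]
Consider systems of degree $d$ in each of three variables. If all three are states, then $Q=\Theta(d^{3/2})$. If one of them is an input, then $Q=\Theta(d^2)$. Theorem~\ref{thm:old} gives $(d+1)^3$ in both cases. In the second case $Q=\Theta(\Delta\Psi)$, so the factor $\Delta$ cannot be dropped from Theorem~\ref{thm:upper}.
\end{example}

\section{Conclusions and outlook}\label{sec:conclusions}

We replaced the factors $d_i+1$ in the bound for monomial quadratizations of systems with differentiable inputs by $\sigma(d_i)$, at the cost of $\Delta$ and a polynomial factor. Up to a polynomial factor, the result is best possible for autonomous systems and for systems with positive state degrees and few inputs of bounded degree. In fixed dimension, we found the worst-case order up to a constant factor for all degrees.

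Some questions remain. First, when the number of inputs is comparable to $N$ or larger, Theorems~\ref{thm:upper} and~\ref{thm:lower}(a) differ by up to $1.29^r\Delta$ times a polynomial in $n$, and we do not know the exact exponential rate. Second, we have not optimized the constants. For multilinear systems, the bound of Theorem~\ref{thm:upper} falls below $2^n$ only when $n$ is above one hundred, so better constants are needed before it can serve as the initial bound in the search algorithms of~\cite{BP,BIPK}. Third, our lower bounds concern dense systems and monomial new variables. They say nothing about sparse families, such as the one in~\cite[Conjecture~1]{HFS}, or about general polynomial new variables~\cite{Alauddin}.

\begin{thebibliography}{99}

\bibitem{Alauddin} F.~Alauddin, \emph{Quadratization of ODEs: monomial vs.\ non-monomial}, SIAM Undergrad. Res. Online, 14 (2021); arXiv:2011.03959.

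\bibitem{ABCG} M.~Anthony, E.~Boros, Y.~Crama, and A.~Gruber, \emph{Quadratic reformulations of nonlinear binary optimization problems}, Math. Program., 162 (2017), pp.~115--144.

\bibitem{BC} V.~Becher and O.~Carton, \emph{Normal numbers and nested perfect necklaces}, J. Complexity, 54 (2019); arXiv:1805.03713.

\bibitem{BIPK} A.~Bychkov, O.~Issan, G.~Pogudin, and B.~Kramer, \emph{Exact and optimal quadratization of nonlinear finite-dimensional nonautonomous dynamical systems}, SIAM J. Appl. Dyn. Syst., 23 (2024); arXiv:2303.10285.

\bibitem{BP} A.~Bychkov and G.~Pogudin, \emph{Optimal monomial quadratization for ODE systems}, in Combinatorial Algorithms (IWOCA 2021), Springer, 2021; arXiv:2103.08013.

\bibitem{CP} Y.~Cai and G.~Pogudin, \emph{Dissipative quadratizations of polynomial ODE systems}, arXiv:2311.02508, 2023.

\bibitem{CPSW} D.~C. Carothers, G.~E. Parker, J.~S. Sochacki, and P.~G. Warne, \emph{Some properties of solutions to polynomial systems of differential equations}, Electron. J. Differential Equations, 2005 (2005), no.~40, pp.~1--17.

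\bibitem{Faure} H.~Faure, \emph{Discr\'epance de suites associ\'ees \`a un syst\`eme de num\'eration (en dimension $s$)}, Acta Arith., 41 (1982), pp.~337--351.

\bibitem{Gu} C.~Gu, \emph{QLMOR: a projection-based nonlinear model order reduction approach using quadratic-linear representation of nonlinear systems}, IEEE Trans. Comput.-Aided Des. Integr. Circuits Syst., 30 (2011), pp.~1307--1320.

\bibitem{HFS} M.~Hemery, F.~Fages, and S.~Soliman, \emph{On the complexity of quadratization for polynomial differential equations}, in Computational Methods in Systems Biology, Springer, 2020, pp.~120--140.

\bibitem{KKR} J.~Kohonen, V.~Koivunen, and R.~Rajam\"aki, \emph{Planar additive bases for rectangles}, arXiv:1711.08812, 2017.

\bibitem{KP} B.~Kramer and G.~Pogudin, \emph{Discovering polynomial and quadratic structure in nonlinear ordinary differential equations}, arXiv:2502.10005, 2025.

\bibitem{KW} B.~Kramer and K.~E. Willcox, \emph{Nonlinear model order reduction via lifting transformations and proper orthogonal decomposition}, AIAA J., 57 (2019), pp.~2297--2307.

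\bibitem{OPK} A.~Olivieri, G.~Pogudin, and B.~Kramer, \emph{Quadratization of autonomous partial differential equations: algorithmic solutions}, arXiv:2602.22371, 2026.

\bibitem{Petridis} G.~Petridis, \emph{New proofs of Pl\"unnecke-type estimates for product sets in groups}, Combinatorica, 32 (2012), pp.~721--733; arXiv:1101.3507.

\bibitem{Plunnecke} H.~Pl\"unnecke, \emph{Eine zahlentheoretische Anwendung der Graphentheorie}, J. Reine Angew. Math., 243 (1970), pp.~171--183.

\bibitem{Rohrbach} H.~Rohrbach, \emph{Ein Beitrag zur additiven Zahlentheorie}, Math. Z., 42 (1937), pp.~1--30.

\bibitem{SH} J.~Sondow and P.~Hadjicostas, \emph{The generalized-Euler-constant function $\gamma(z)$ and a generalization of Somos's quadratic recurrence constant}, J. Math. Anal. Appl., 332 (2007), pp.~292--314; arXiv:math/0610499.

\end{thebibliography}

\end{document}
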